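\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ath}{\operatorname{artanh}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\uR}{\underline{R}}

\begin{document}

\title{Source Coding with Broadcast Side Information: No Bounded Single-Letter Formula, and Cases Where Hybrid Coding Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies source coding with a helper that reaches two receivers over a degraded broadcast channel and is not restricted to separate source and channel coding. In the lossless problem, the weak receiver recovers a function of the source and the strong receiver recovers the source. Single-letter formulas are known when the helper uses separation or observes the whole source. We prove that no formula with bounded auxiliary alphabets and bounded block length holds in general. This is already so for ternary sources, binary helper observations and any fixed binary symmetric broadcast channel with two distinct positive capacities. For a doubly symmetric binary source over such a channel, we find the minimum rate for all bandwidth ratios $\rho\le1$ and on a short interval that can lie above $1$. In this range separation is strictly suboptimal beyond an explicit threshold. For Gaussian vector sources over a Gaussian channel with $\rho=1$ and a scalar demand at the weak receiver, hybrid coding is optimal up to a term that vanishes with the weak receiver's distortion.
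\end{abstract}

\section{Introduction}

Lossless source coding with one helper and one receiver has a single-letter solution \cite{wyner,ak}. Chen, Boche and Geitz \cite{cbg}, extending the model of \cite{svz}, let the helper serve two receivers over a noisy degraded broadcast channel (BC). The sender observes $S$ and has a noiseless link to both receivers, while the helper observes a correlated source $T$. Suppose that the weak receiver must recover a function of $S$ and the strong receiver must recover $S$. The optimal rate is found in \cite{cbg} when the helper is restricted to separation, and also when $T=S$, where separation is optimal. What an unrestricted helper with a partial view can achieve was left open.

The channel is degraded and the demands are nested and lossless, so one might expect a single formula covering both results. Our first result is that no formula with bounded auxiliary alphabets exists. The obstruction is arithmetic. We exhibit a ternary source containing a Bernoulli$(p)$ bit for which, in a suitable parameter range, the helper matches a fully informed helper exactly when finitely many such bits can produce a fair coin.

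We then solve two cases by hybrid coding. The first is the doubly symmetric binary source over a binary symmetric BC, for bandwidth ratios $\rho\le1$ and on a short interval that can lie above $1$. It shows that separation can be strictly suboptimal in the lossless problem. The second is the Gaussian problem with $\rho=1$, in the limit where the weak receiver wants one scalar at high resolution. The helper's observation and the strong receiver's demand may have any dimension.

Our lower bounds start from the remote-source argument of \cite{rfz}, as in \cite{cbg}. The Gaussian helper uses the analog, dirty-paper and Wyner--Ziv combination of \cite{ppr,sct}. Hybrid schemes were proved optimal in \cite{tds,sct} for broadcasting without a separate sender, and the Gaussian problem with a digital helper and one receiver was solved in \cite{oohama,rw}. Our converse treats the two constraints together. Formulas with \emph{unbounded} auxiliary alphabets exist in great generality \cite{li,ss}, so some bound is necessary in our negative result. We use o-minimality, which was recently applied to a capacity function in \cite{onebit}.\footnote{Capital letters are random variables or matrices, and $X^n=(X_1,\dots,X_n)$. Logarithms are binary unless stated otherwise, $h_b$ is the binary entropy function, $h$ is differential entropy, $|K|$ is a determinant and $\log^+=\max\{\log,0\}$.}

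\section{Definitions}

The pairs $(S_i,T_i)$ are i.i.d., and the memoryless channel is $P_{Y|X}P_{Z|Y}$. The weak receiver sees $Z^l$ and the strong receiver sees $Y^l$. The weak receiver's demand is $A=\psi(S)$, denoted by $\widetilde S$ in \cite{cbg}.

\begin{definition}
A code of rate $R$ consists of a sender map $M=f_1(S^n)\in[1:2^{nR}]$, a helper map $X^l=f_2(T^n)$, and decoders $g_1(M,Z^l)$ and $g_2(M,Y^l)$.
\end{definition}

\begin{definition}
For finite alphabets, $R^*(\rho)$ is the infimum of the rates $R$ such that, for every $\eta>0$, some code with $l/n\le\rho+\eta$ reproduces $A^n$ by $g_1$ and $S^n$ by $g_2$ with average Hamming distortions at most $\eta$. The same quantity for the separation-based helpers of \cite{cbg} is $R_{Se}(\rho)$.
\end{definition}

\begin{definition}
Fix the source alphabets and the channel. A \emph{bounded formula} is a finite description of the graph of $(P_{ST},\rho)\mapsto R^*(\rho)$ of the following kind. It uses finitely many real variables and distributions on finite alphabets of fixed sizes. It combines polynomial equalities and inequalities in these variables, probabilities and entropies by Boolean operations and the quantifiers $\exists,\forall$.
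\end{definition}

This covers single-letter and fixed-length multi-letter expressions with cardinality bounds, including Markov constraints, closures, convex hulls and any nesting of maxima and minima.

Since the channel is degraded, $H(M|A^n,Z^l)\ge H(M|A^n,Y^l)$. Every code therefore satisfies
\begin{align}\label{eq:basic}
nR\ge H(M|Z^l)\ge I(A^n;M|Z^l)+I(S^n;M|A^n,Y^l).
\end{align}

\section{Main Results}

Fix a binary symmetric BC with symbols $\pm1$ and
\[
\E[Z|X]=\kappa_1X,\qquad \E[Y|X]=\kappa_2X,\qquad 0<\kappa_1<\kappa_2\le1 .
\]
Let $\phi(x)=1-h_b(\frac{1-x}{2})$. In Theorems \ref{th:arith} and \ref{th:dsbs} the source is $S=(A,T)$, with $H(T|A)>0$. For $\epsilon\in[0,1)$ define
\begin{align}
\rho_\epsilon=\frac{H(T|A)}{\phi(\kappa_2)-\phi(\kappa_2\epsilon)},\qquad
\uR(\epsilon)=H(A)-\rho_\epsilon\,\phi(\kappa_1\epsilon).
\end{align}
As $\epsilon$ increases, $\rho_\epsilon$ runs through $[\rho_0,\infty)$. By \cite[Cor.~3]{cbg}, the positive part of $\uR(\epsilon)$ is the optimal rate at $\rho_\epsilon$ for a helper that observes all of $S$. In particular $R^*(\rho_\epsilon)\ge\uR(\epsilon)$, which also follows from \eqref{eq:deficit} below.

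Call $p\in(0,1)$ \emph{$k$-fair} if some $\sigma:\{0,1\}^k\to\{\pm1\}$ has mean zero on independent Bernoulli$(p)$ bits.

\begin{theorem}\label{th:arith}
Let $A\sim\mathrm{Bernoulli}(p)$ and $T=AE$, where $E\sim\mathrm{Bernoulli}(\delta)$ is independent of $A$.
\begin{enumerate}
\item If $p$ is $k$-fair, then $R^*(\rho_\epsilon)=\uR(\epsilon)$ for all sufficiently small $\delta>0$ and all $0<\epsilon\le\delta^{k+1}$.
\item If $p$ is not $j$-fair for any $j$, then for every $k\ge1$ we have $R^*(\rho_\epsilon)>\uR(\epsilon)$ for all sufficiently small $\delta>0$ and all $\delta^k\le\epsilon<1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For the fixed channel above, $|\mathcal S|=3$ and $|\mathcal T|=2$, the rate $R^*$ has no bounded formula.
\end{corollary}
\begin{proof}
A bounded formula would make $\mathcal G=\{(p,\delta,\epsilon):R^*(\rho_\epsilon)=\uR(\epsilon)\}$ definable in the real field with exponentiation. This structure is o-minimal \cite{wilkie}. Hence the number of connected components of $\{p:(p,\delta,\epsilon)\in\mathcal G\}$ would be bounded uniformly in $(\delta,\epsilon)$ \cite[Ch.~3]{vdd}.

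For $j\le k$ the number $2^{-1/j}$ is $k$-fair, by the AND of $j$ bits. Between consecutive ones choose a rational with odd denominator. Such a number is never fair, since every event has a probability with odd denominator. For small $\delta$ and $\epsilon=\delta^{k+1}$, Theorem \ref{th:arith} gives at least $k$ components. Since $k$ is arbitrary, this is a contradiction.
\end{proof}

\begin{remark}
An informed helper uses a superposition code whose cloud center is a function of $A^n$. Our helper does not know $A^n$, but it can still arrange that $X^l$, conditioned on $A^n$, is a noisy version of such a center. The converse forces most center bits to be nearly unbiased and, given $T^n$, to depend essentially on boundedly many bits of $A^n$. We do not estimate the gap in part 2), and we make no claim about numerical computability.
\end{remark}

\begin{theorem}\label{th:dsbs}
Let $A$ and $T$ be uniform on $\{\pm1\}$ with $\E[AT]=\nu\in(0,1)$. For $\rho\le\rho_0$ we have $R^*(\rho)=R_{Se}(\rho)=H(S)-\rho\phi(\kappa_2)$. If $\epsilon\in(0,1)$ satisfies
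\begin{align}\label{eq:range}
\rho_\epsilon\le1\qquad\text{or}\qquad \epsilon\le\frac{\nu^2}{24\lceil\rho_\epsilon\rceil^2},
\end{align}
then $R^*(\rho_\epsilon)=\uR(\epsilon)<R_{Se}(\rho_\epsilon)$.
\end{theorem}

This determines $R^*$ for all $\rho\le1$. The second condition always holds on an interval to the right of $\rho_0$, even if $\rho_0>1$. We do not determine $R^*$ at the remaining bandwidths.

All achievability proofs use the following form of hybrid coding \cite{mlk}.

\begin{proposition}\label{prop}
Consider $P_{ST}P_{U_1U_2|S}P_{VX|T}P_{YZ|X}$, either on finite alphabets or jointly Gaussian with $I(S;U_1,U_2)$ and $I(V;T,U_1,Y)$ finite. Suppose that $V$ is constant or $I(V;T)<I(V;U_1,Y)$. Then codes with $l=n$ and any rate
\[
R>I(S;U_1|Z)+I(S;U_2|U_1,V,Y)
\]
approach the distortions of any estimates based on $(U_1,Z)$ and on $(U_1,U_2,V,Y)$. In the Gaussian case the estimates are linear, and the power can be kept below any number larger than $\E[X^2]$.
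\end{proposition}

\emph{Sketch of achievability:} Both receivers recover $U_1^n$ from a first bin index. The strong receiver then recovers $V^n$ from $(U_1^n,Y^n)$, and $U_2^n$ from a second bin index. Appendix \ref{app:inner} gives the proof.

\section{Quadratic Gaussian Case when $\rho=1$}

Let $(A,B,T)$ be zero-mean and jointly Gaussian, and let $S=(A,B)$. Here $A$ is a scalar of variance $\sigma_A^2>0$, the vectors $B$ and $T$ have any dimensions, and $\Sigma=\Cov(T|A)\succ0$. The channel is
\[
Y=X+N_2,\qquad Z=Y+N_1,
\]
with independent noises $N_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i^2>0$, and average power at most $P>0$. Let $R(D_1,D_2)$ be the infimum of the rates of codes with $l=n$ in which the weak receiver estimates $A$ with mean squared error at most $D_1>0$, and the strong receiver estimates $B$ with average error matrix at most $D_2\succ0$.

A \emph{Gaussian observation} of $T$ is a linear function of $T$ plus independent standard Gaussian noise. Let $R_G(K,D)=\frac12\sum_j\log^+\lambda_j$, where the $\lambda_j$ are the eigenvalues of $D^{-1}K$. Define
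\begin{align}
\Gamma(D_2)=\inf\big\{R_G(\Cov(B|A,Y,V),D_2)-I(A;Z)\big\}.
\end{align}
The infimum is over inputs $X=u^{\mathsf T}T+X_d$ of power $P$, with $X_d$ an independent Gaussian variable, and Gaussian observations $V$ of $T$ such that
\begin{align}\label{eq:feas}
I(T;V|A,Y)\le I(X;Y|T).
\end{align}

\begin{theorem}\label{th:gauss}
For all $D_1>0$ and $D_2\succ0$,
\[
R(D_1,D_2)\ge\frac12\log\frac{\sigma_A^2}{D_1}+\Gamma(D_2).
\]
For fixed $D_2$, the difference between the two sides tends to zero as $D_1\to0$.
\end{theorem}

For example, let $B=T$ be a scalar of unit variance with $\Sigma<1$, and write $\Var(X|A)=\beta P$. Then
\[
\Gamma(D_2)=\min_{\Sigma\le\beta\le1}\left\{\frac12\log^+\frac{\Sigma\sigma_2^2}{D_2(\beta P+\sigma_2^2)}-\frac12\log\frac{P+\sigma_1^2+\sigma_2^2}{\beta P+\sigma_1^2+\sigma_2^2}\right\}.
\]
The objective decreases up to $\beta^*=\sigma_2^2(\Sigma/D_2-1)/P$ and increases afterwards. As $D_1\to0$ there are three cases.

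\noindent\emph{1).} $\beta^*\le\Sigma$: the uncoded helper is optimal.

\noindent\emph{2).} $\beta^*\ge1$: a digital helper serving only the strong receiver is optimal.

\noindent\emph{3).} $\Sigma<\beta^*<1$: the minimizer has both an analog and a digital part.

\section{Proof of Theorem \ref{th:arith}}

\subsection{Achievability}

\begin{lemma}\label{lem:ach}
Let $S=(A,T)$. Suppose that kernels $P_{X^l|T^n}$, along a sequence with $n\to\infty$ and $l/n\to\rho_\epsilon$, satisfy $H(Z^l)=l-o(n)$ and
\begin{align}\label{eq:product}
P(x^l|a^n)=\prod_{j=1}^l\frac{1+\epsilon x_jw_j(a^n)}{2},\qquad w_j(a^n)\in\{\pm1\}.
\end{align}
Then $R^*(\rho_\epsilon)\le\uR(\epsilon)$.
\end{lemma}
\begin{proof}
We have $I(X^l;Y^l|A^n)=l(\phi(\kappa_2)-\phi(\kappa_2\epsilon))=nH(T|A)+o(n)$. Append $o(n)$ independent uniform inputs to make this quantity larger than $nH(T|A)$. Apply Proposition \ref{prop} to blocks, with $U_1=A^n$, $V=(T^n,X^l)$ and $U_2$ constant. Its condition holds because
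\[
I(V;A^n,Y^l)-I(V;T^n)=I(X^l;Y^l|A^n)-nH(T|A)>0 .
\]
Both demands are met, and the rate is $H(A^n|Z^l)/n\to\uR(\epsilon)$.
\end{proof}

Let $\sigma$ witness that $p$ is $k$-fair, and extend it to a multilinear polynomial on $\mathbb R^k$. For small $\delta$ we have $k\rho_\epsilon\le1$, since $H(T|A)=p\,h_b(\delta)\to0$. Take $l=\lfloor n\rho_\epsilon\rfloor$ disjoint sets $\mathcal I_j$ of $k$ source positions. Given $T^n$, draw the inputs independently with
\[
\E[X_j|T^n]=\epsilon\,\sigma(T_{\mathcal I_j}/\delta).
\]
This is possible for small $\delta$, since the modulus is at most $\epsilon(2/\delta)^k\le2^k\delta$. As $\E[T_i/\delta|A_i]=A_i$, \eqref{eq:product} holds with $w_j=\sigma(A_{\mathcal I_j})$. These are independent fair bits, so $H(Z^l)=l$. Part 1) follows.

\subsection{Stable vectors}

An optimal code may hide its structure behind a key of $o(n)$ bits. We remove such keys by revealing a few channel inputs. The source is then no longer memoryless, and the next three lemmas compensate for this.

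Fix a sequence of codes with $n\to\infty$ and $l/n\to\rho_\epsilon$, and write $\bA,\bT,\bX,\bY,\bZ$ for the blocks. All variables depend on $n$. The random vectors below lie in $\mathbb R^l$ and have uniformly bounded entries. Put $\langle u,v\rangle=\frac1l\sum_j\E[u_jv_j]$ and $\|v\|^2=\langle v,v\rangle$, and write $u\approx v$ if $\|u-v\|\to0$.

\begin{definition}
A vector $v$ is \emph{stable given $F$} if $\E[v|F,K]\approx\E[v|F]$ for every $K$ jointly distributed with $(v,F)$ such that $I(v;K|F)=o(n)$.
\end{definition}

This depends only on the law of $(v,F)$. It is related to extremality in ergodic theory; see \cite{austin}.

\begin{lemma}\label{lem:rules}
Linear combinations of vectors that are stable given $F$ are stable given $F$. If $v$ is stable given $F$, then so is $\E[v|F,G]$ for every $G$. If moreover $I(v;K|F)=o(n)$, then $v$ is stable given $(F,K)$.
\end{lemma}
\begin{proof}
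For the first two claims, let $g$ be the new vector and $K$ a test variable for it. Generate $K$ from $(g,F)$ alone. By data processing, $K$ is a test variable for each original vector. Linearity, or the identity $\E[g|F,K]=\E[v|F,K]$, gives the claim. For the last claim, if $K'$ is a test variable given $(F,K)$, then $K$ and $(K,K')$ are both test variables given $F$.
\end{proof}

Let $J_1,J_2,\dots$ be uniform on $[1:l]$, independent of each other and of everything else, and let $Q_s=(J_i,X_{J_i})_{i\le s}$. The next lemma is a variant of the pinning lemma \cite{montanari}.

\begin{lemma}\label{lem:pin}
Given a finite list of variables $F$, there are a subsequence and $r=o(n)$ such that $\bX$ is stable given $(F,Q_r)$ for every $F$ in the list.
\end{lemma}
\begin{proof}
For each $F$, the number $e_n(s)=\frac1l\sum_jH(X_j|F,Q_s)\in[0,1]$ is nonincreasing in $s$. Pass to a subsequence on which $e_n(\lceil n/i\rceil)$ converges for every $i\ge1$. The limits increase with $i$ to some $e$. Choose $r=\lceil n/i_n\rceil$ with $i_n\to\infty$ so slowly that $e_n(r)\to e$ for every $F$ in the list. Then $e_n(s)\ge e_n(r)-o(1)$ for all $s=o(n)$.

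Let $I(\bX;K|F,Q_r)\le\theta n$ with $0<\theta\to0$, and draw the later indices independently of $K$ as well. By the chain rule, some $s\in[r,r+n\sqrt\theta]$ has $\frac1l\sum_jI(X_j;K|F,Q_s)\le\sqrt\theta$. Hence
\[
\frac1l\sum_jH(X_j|F,Q_r,K)\ge e_n(s)-\sqrt\theta\ge e_n(r)-o(1).
\]
So $\frac1l\sum_jI(X_j;K|F,Q_r)\to0$, and Pinsker's inequality completes the proof.
\end{proof}

Write $Q=Q_r$. It is generated from $\bT$, and $I(Q;\bT)\le r$. Conditioning on $Q$ therefore changes by at most $r$ any entropy or conditional mutual information of variables that are jointly independent of $Q$ given $\bT$.

\begin{lemma}\label{lem:contract}
Let $C$ determine a set $\mathcal B\subseteq[1:n]$, and suppose that given $C$ the pairs $(A_i,T_i)$, $i\in\mathcal B$, are i.i.d.\ with the source law. Let $F=(C,Q)$, with $I(Q;A_{\mathcal B},T_{\mathcal B}|C)\le r$.
\begin{enumerate}
\item If $u$ is a function of $(F,A_{\mathcal B})$, is stable given $F$ and has $\E[u|F]=0$, then $\|\E[u|F,T_{\mathcal B}]\|^2\le\delta\|u\|^2+o(1)$.
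\item If $v$ is a function of $(F,T_{\mathcal B})$ and is stable given $F$, then $\|\E[v|F,A_{\mathcal B}]-\E[v|F]\|\le\sqrt\delta\,\|v\|+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in nats. Let $q$ be a law on the support of $P_{AT}$. If $D(q\|P_{AT})=D(q_A\|P_A)$, then $q_{T|A}=P_{T|A}$, and convexity gives $D(q_T\|P_T)\le\delta D(q\|P_{AT})$. By compactness, for every $\eta>0$ there is $\Lambda$ such that for all $q$,
\[
D(q_T\|P_T)\le\delta D(q\|P_{AT})+\Lambda\big[D(q\|P_{AT})-D(q_A\|P_A)\big]+\eta .
\]
For any $U$, apply this to the law of $(A_i,T_i)$ given $C$, $U$ and the earlier pairs in $\mathcal B$, then average and sum over $i$. The joint terms sum to $I(A_{\mathcal B},T_{\mathcal B};U|C)$. The marginal terms sum to at least $I(T_{\mathcal B};U|C)$ and $I(A_{\mathcal B};U|C)$, respectively. Thus
\[
I(T_{\mathcal B};U|C)\le\delta I(A_{\mathcal B},T_{\mathcal B};U|C)+\Lambda I(T_{\mathcal B};U|A_{\mathcal B},C)+\eta n .
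\]
Take $U=(Q,G)$, where $G=\sqrt t\,u+N$ and $N$ is independent standard Gaussian noise. The last mutual information is at most $r$. Since $\eta$ is arbitrary,
\[
I(T_{\mathcal B};G|F)\le\delta I(u;G|F)+\zeta l,
\]
where $0<\zeta\to0$ does not depend on $t$. Equivalently, $(1-\delta)I(u;G|F)\le I(u;G|F,T_{\mathcal B})+\zeta l$.

The derivative in $t$ of each of these mutual informations is half the minimum mean squared error \cite{gsv}, which is nonincreasing in $t$. Therefore
\[
(1-\delta)\|u-\E[u|F,G]\|^2\le\|u-\E[u|F,T_{\mathcal B}]\|^2+2\zeta/t .
\]
Set $t=\sqrt\zeta$. Then $I(u;G|F)=o(n)$, so $\E[u|F,G]\approx0$ by stability. This gives 1).

For 2), apply 1) to $u=\E[v|F,A_{\mathcal B}]-\E[v|F]$, which is stable by Lemma \ref{lem:rules}. Then use $\|u\|^2=\langle v,u\rangle=\langle v,\E[u|F,T_{\mathcal B}]\rangle$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Converse}

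Fix $\delta$ and $\epsilon>0$. Take codes with vanishing distortions and rates tending to $R^*(\rho_\epsilon)$. By concatenation and padding we may assume $n\to\infty$ and $l/n\to\rho_\epsilon$.

Let $d=2k+1$. Let $\mathcal P$ assign each source position to one of $d$ blocks, uniformly and independently of everything else. Subscripts in parentheses refer to blocks. Choose $Q$ by Lemma \ref{lem:pin} for the list consisting of a constant, $\bA$, and
\begin{align}\label{eq:list}
(\mathcal P,A_{(<b)},T_{(>b)}),\qquad(\mathcal P,A_{(\le b)},T_{(>b)}),\qquad 1\le b\le d.
\end{align}
Put $m(\bA,Q)=\E[\bX|\bA,Q]$, and let $w(\bA,Q)\in\{\pm1\}^l$ be its vector of signs.

\emph{Step 1: the lower bound and its equality conditions.} Let
\[
\lambda=\frac{\kappa_1\ath(\kappa_1\epsilon)}{\kappa_2\ath(\kappa_2\epsilon)}\in(0,1),\qquad \Psi(x)=\phi(\kappa_1x)-\lambda\phi(\kappa_2x).
\]
The power series of $\ath$ has nonnegative coefficients, so $y\mapsto\log\ath(e^y)$ is strictly convex. Hence $\ath(\kappa_1x)/\ath(\kappa_2x)$ strictly decreases on $(0,1)$. Since $\phi'$ is proportional to $\ath$, the only maximizers of $\Psi$ on $[-1,1]$ are $\pm\epsilon$.

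Let $\pi$ be an independent uniform permutation of $[1:l]$, and put
\[
\mu_s=\E[X_{\pi(s)}|\pi,\bA,Q,Y_{\pi(1)},\dots,Y_{\pi(s-1)}].
\]
The chain rule and degradedness give
\begin{align*}
I(\bA;\bZ)&\le H(\bZ)-l+\textstyle\sum_s\E\phi(\kappa_1\mu_s),\\
I(\bX;\bY|\bA)&\le l\phi(\kappa_2)-\textstyle\sum_s\E\phi(\kappa_2\mu_s)+r .
\end{align*}
It follows that
\begin{align}
nR^*(\rho_\epsilon)+o(n)&\overset{(a)}{\ge}nH(A)-I(\bA;\bZ)+\big[nH(T|A)-I(\bX;\bY|\bA)\big]\notag\\
&\overset{(b)}{\ge}nH(A)-I(\bA;\bZ)+\lambda\big[nH(T|A)-I(\bX;\bY|\bA)\big]\notag\\
&\overset{(c)}{\ge}n\uR(\epsilon)+\big[l-H(\bZ)\big]+\sum_{s=1}^l\E\big[\Psi(\epsilon)-\Psi(\mu_s)\big]-o(n),\label{eq:deficit}
\end{align}
where $(a)$ follows from \eqref{eq:basic} and Fano's inequality, $(b)$ holds because $\bX$ is a function of $\bT$ and so the bracket is nonnegative, and $(c)$ uses the two bounds above and the definition of $\rho_\epsilon$. This proves $R^*(\rho_\epsilon)\ge\uR(\epsilon)$ for every source $S=(A,T)$.

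From now on assume that equality holds and $\epsilon\ge\delta^k$. Then $H(\bZ|Q)\ge H(\bZ)-r=l-o(n)$, so $\sum_j\E\phi(\kappa_1\E[X_j|Q])=o(n)$. Thus
\begin{align}\label{eq:mean}
\E[\bX|Q]\approx0 .
\end{align}
The sum in \eqref{eq:deficit} is $o(n)$ and has nonnegative terms. So for some $s=o(n)$ the $s$th term tends to zero, and $\E(|\mu_s|-\epsilon)^2\to0$. Let $K=(\pi(i),Y_{\pi(i)})_{i<s}$, for which $I(\bX;K|\bA,Q)\le s$. The variable $\mu_s$ is the entry of $\E[\bX|\bA,Q,K]$ at a uniform position among the $l-s+1$ unused ones. Stability given $(\bA,Q)$ now yields
\begin{align}\label{eq:sign}
m\approx\epsilon w .
\end{align}

\emph{Step 2: the signs are nearly unbiased given $\bT$.} The vector $u=m-\E[\bX|Q]$ is stable given $Q$. Lemma \ref{lem:contract} with $\mathcal B=[1:n]$, together with \eqref{eq:mean} and \eqref{eq:sign}, gives
\begin{align}\label{eq:T1}
\|\E[w|Q,\bT]\|^2\le\delta+o(1).
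\end{align}

\emph{Step 3: the signs have low degree.} Let $\bA^0=\bA$, and let $\bA^1$ be a fresh copy drawn from $P_{\bA|\bT}$. For $\omega\in\{0,1\}^b$ put $A^\omega=(A^{\omega_1}_{(1)},\dots,A^{\omega_b}_{(b)})$, let $|\omega|$ be its number of ones, and define
\[
g^\omega=\E[\bX|\mathcal P,Q,A^\omega,T_{(>b)}],\qquad v_b=\sum_{\omega\in\{0,1\}^b}(-1)^{|\omega|}g^\omega .
\]
Then $v_0=\bX$ and $v_d=\sum_\omega(-1)^{|\omega|}m(A^\omega,Q)$. We claim that
\begin{align}\label{eq:iterate}
\|v_b\|\le2\sqrt\delta\,\|v_{b-1}\|+o(1),\qquad1\le b\le d .
\end{align}

Fix $b$, $\omega\in\{0,1\}^{b-1}$ and $e\in\{0,1\}$, and set
\[
F^\omega=(\mathcal P,Q,A^\omega,T_{(>b)}),\qquad F=(\mathcal P,Q,A^0_{(<b)},A^1_{(<b)},T_{(>b)}).
\]
We have $g^\omega=\E[\bX|F^\omega,T_{(b)}]=\E[\bX|F^\omega,A^e_{(b)},T_{(b)}]$. By \eqref{eq:list} and Lemma \ref{lem:rules}, $g^\omega$ is stable given $F^\omega$ and also given $(F^\omega,A^e_{(b)})$. Without $Q$, the blocks are independent given $\mathcal P$. Therefore
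\[
I(T_{(b)};F|F^\omega)\le r,\qquad I(T_{(b)};F|F^\omega,A^e_{(b)})\le r .
\]
Since $g^\omega$ is a function of $(F^\omega,T_{(b)})$, the first bound makes it stable given $F$. The second bound gives
\[
\E[g^\omega|F,A^e_{(b)}]\approx\E[g^\omega|F^\omega,A^e_{(b)}]=g^{(\omega,e)} .
\]
Summing over $\omega$ and $e$, we find that $v_{b-1}$ is a function of $(F,T_{(b)})$ that is stable given $F$, and that
\[
v_b\approx\E[v_{b-1}|F,A^0_{(b)}]-\E[v_{b-1}|F,A^1_{(b)}].
\]
By Lemma \ref{lem:contract}, each term is within $\sqrt\delta\|v_{b-1}\|+o(1)$ of $\E[v_{b-1}|F]$. This proves \eqref{eq:iterate}. Iterating and using \eqref{eq:sign}, we obtain
\begin{align}\label{eq:T2}
\Big\|\sum_{\omega\in\{0,1\}^d}(-1)^{|\omega|}w(A^\omega,Q)\Big\|^2\le\frac{(4\delta)^d}{\epsilon^2}+o(1)\le4^d\delta+o(1).
\end{align}

\emph{Step 4: extracting a fair coin.} Condition on $(\bT,Q)$. Then $A_i=1$ where $T_i=1$, and the other $A_i$ are exactly i.i.d.\ Bernoulli$(p')$, with $p'=p(1-\delta)/(1-p\delta)$. Each $w_j$ is a $\pm1$-valued function $f$ of these bits. Let $f=\sum_{\mathcal I}\hat f(\mathcal I)\chi_{\mathcal I}$ be its orthonormal multilinear expansion, and put $W_d(f)=\sum_{|\mathcal I|\ge d}\hat f(\mathcal I)^2$.

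The alternating sum in \eqref{eq:T2} sends $\chi_{\mathcal I}$ to $\prod_b[\chi_{\mathcal I_b}(\bA^0)-\chi_{\mathcal I_b}(\bA^1)]$, where $\mathcal I_b$ is the part of $\mathcal I$ in block $b$. This product vanishes if some $\mathcal I_b$ is empty. The remaining products are orthogonal, with second moment $2^d$. A set with $|\mathcal I|\ge d$ meets every block with probability at least $d^{-d}$, and $f$ does not depend on $\mathcal P$.

So \eqref{eq:T2} bounds the average of $W_d(f)$ over $(j,\bT,Q)$ by $(2d)^d\delta+o(1)$. With \eqref{eq:T1}, this shows that for large $n$ one of these functions satisfies
\begin{align}\label{eq:f}
(\E f)^2+W_d(f)\le\big(2+(2d)^d\big)\delta .
\end{align}

The following lemma is due to Kindler and Safra \cite{ks}. A proof is included in Appendix \ref{app:junta}.

\begin{lemma}\label{lem:junta}
For $d\ge1$ and $\gamma>0$ there is an integer $L$ with the following property. Every $\pm1$-valued function $f$ of independent Bernoulli$(p')$ bits, $p'\in[\gamma,1-\gamma]$, agrees with a $\pm1$-valued function of at most $L$ bits except with probability at most $L\,W_d(f)$.
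\end{lemma}

If part 2) failed, \eqref{eq:f} would hold along a sequence $\delta\to0$, for which $p'\to p$. Lemma \ref{lem:junta} would give functions of $L$ bits whose means under Bernoulli$(p')$ tend to zero. There are finitely many such functions, so one of them has mean zero at $p$. Then $p$ is $L$-fair, a contradiction. \hfill$\square$

\section{Proof of Theorem \ref{th:dsbs}}

For $\rho\le\rho_0$, the converse follows from \eqref{eq:basic}, Fano's inequality and $I(A^n;Z^l)+I(S^n;Y^l|A^n)\le l\phi(\kappa_2)$. For achievability, the helper sends the strong receiver a Slepian--Wolf index of a fraction $\rho/\rho_0$ of $T^n$. The sender describes $A^n$ and the rest of $T^n$.

For $\epsilon>0$ the converse is \eqref{eq:deficit}. We verify Lemma \ref{lem:ach} under each condition in \eqref{eq:range}, with $l=\lfloor n\rho_\epsilon\rfloor$.

\emph{First condition:} If $\rho_\epsilon\le1$, then $1-\phi(\nu)\le\phi(\kappa_2)-\phi(\kappa_2\epsilon)\le1-\phi(\epsilon)$. The second inequality is $I(X;Y)\le H(X)$ for an input of mean $\epsilon$. Hence $\epsilon\le\nu$. Let $X_j$ be $T_j$ times an independent sign of mean $\epsilon/\nu$. Then \eqref{eq:product} holds with $w_j=A_j$, and $H(Z^l)=l$.

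\emph{Second condition:} Let $\Delta=2\lceil\rho_\epsilon\rceil$. There are $\Delta$-regular graphs of arbitrarily large girth \cite{es}. Deleting edges gives graphs with $n$ vertices, $l$ edges, degrees at most $\Delta$ and girth $g\to\infty$. Place the source symbols on the vertices and the channel inputs on the edges. For an edge set $\mathcal F$, let $\partial\mathcal F$ be its set of odd-degree vertices, and define
\[
P(x^l|t^n)=2^{-l}\sum_{\mathcal F}c(\mathcal F),\qquad c(\mathcal F)=\prod_{e\in\mathcal F}\epsilon x_e\prod_{i\in\partial\mathcal F}\frac{t_i}{\nu}.
\]
This sums to one over $x^l$. Since $\E[T_i/\nu|A_i]=A_i$, it yields \eqref{eq:product} with $w_e=A_iA_j$ for $e=\{i,j\}$.

We check positivity by the usual induction for polymer partition functions \cite{sokal}. Let $\Xi(\mathcal V)$ be the sum of $c(\mathcal F)$ over the edge sets inside a vertex set $\mathcal V$. We claim that $\Xi(\mathcal V)\ge\Xi(\mathcal V\setminus i)/2>0$ for $i\in\mathcal V$. The weight $c$ is multiplicative over components, so
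\[
\Xi(\mathcal V)=\Xi(\mathcal V\setminus i)+\sum_{\mathcal F}c(\mathcal F)\,\Xi(\mathcal V\setminus V(\mathcal F)),
\]
where $\mathcal F$ runs over the nonempty connected edge sets in $\mathcal V$ whose vertex set $V(\mathcal F)$ contains $i$. At most $\Delta^{2s}$ of them have $s$ edges, because each is traced by a walk of length $2s$ from $i$. For each, $|c(\mathcal F)|\le(\epsilon/\nu^2)^s$, and by induction $0<\Xi(\mathcal V\setminus V(\mathcal F))\le2^s\Xi(\mathcal V\setminus i)$. The claim follows since $\sum_{s\ge1}(2\Delta^2\epsilon/\nu^2)^s\le\sum_{s\ge1}3^{-s}=1/2$.

The weak output has law $2^{-l}\sum_{\partial\mathcal F=\emptyset}\prod_{e\in\mathcal F}\kappa_1\epsilon z_e$. An edge set with $\partial\mathcal F=\emptyset$ is an edge-disjoint union of cycles $\mathcal C$. By Jensen's inequality and Parseval's identity,
\[
l-H(Z^l)\le\log\sum_{\partial\mathcal F=\emptyset}\epsilon^{2|\mathcal F|}\le\sum_{\mathcal C}\log(1+\epsilon^{2|\mathcal C|})\le2n\sum_{s\ge g}(\Delta\epsilon^2)^s=o(n).
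\]

\emph{Separation:} By \cite[Cor.~2]{cbg}, $H(S)-R_{Se}(\rho)$ is the supremum of $I(A;V_1)+I(T;V_2|A)$ over $V_1-V_2-T-A$ and $W-X-(Y,Z)$, subject to
\[
I(T;V_1)\le R_1,\qquad I(T;V_1)+I(T;V_2|A,V_1)\le R_1+R_2,
\]
where $R_1=\rho I(W;Z)$ and $R_2=\rho I(X;Y|W)$. The objective equals the left side of the second constraint. It is also at most $\nu^2R_1+H(T|A)$, because $I(A;V_1)\le\nu^2I(T;V_1)$ \cite{ag}.

For the binary symmetric BC, some $x\in[0,1]$ has $R_1\le\rho\phi(\kappa_1x)$ and $R_2\le\rho(\phi(\kappa_2)-\phi(\kappa_2x))$ \cite[Ch.~5]{ek}. Thus, at $\rho=\rho_\epsilon$,
\[
H(S)-R_{Se}(\rho)\le\max_{0\le x\le1}\min\big\{\rho[\phi(\kappa_1x)+\phi(\kappa_2)-\phi(\kappa_2x)],\ \nu^2\rho\phi(\kappa_1x)+H(T|A)\big\}.
\]
The first term is strictly decreasing and equals $H(S)-\uR(\epsilon)$ at $x=\epsilon$. The second is below this value for $x\le\epsilon$. Hence $R_{Se}(\rho_\epsilon)>\uR(\epsilon)$. \hfill$\square$

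\section{Proof of Theorem \ref{th:gauss}}

\emph{Converse:} From an arbitrary code we construct a feasible pair $(\bar X,V)$ that does at least as well. The required remote source is known only after the strong receiver's posterior has been replaced by a Gaussian one. We therefore need a replacement that works for all linear maps at once. The next lemma, proved in Appendix \ref{app:compare}, provides it; see \cite{ac} for related comparisons.

\begin{lemma}\label{lem:compare}
Let $\xi$ be a random vector with finite second moment and finite $h(\xi|F)$. There is $K\succ0$ such that $h(L\xi|F)\ge\frac12\log|2\pi eLKL^{\mathsf T}|$ for every $L$ of full row rank, with equality for $L=I$.
\end{lemma}

Write $T=cA+\wT$ and $B=bA+C\wT+C'N$, where $A$, $\wT$ and the standard Gaussian vector $N$ are independent. Put $a=I(A^n;Z^n)/n$. All mutual informations across the channel are finite by the power constraint.

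\emph{Step 1: the weak receiver.} Let $K_1=\frac1n\sum_i\E\Cov(\wT_i|A^n,Z^n)$, so that $0\prec K_1\preceq\Sigma$. Let $V_1$ be a Gaussian observation of $T$ with $\Cov(T|A,V_1)=K_1$. Differentiating the Gaussian density of $(A^n,T^n)$ gives
\[
\partial_{a_i}\ln p(a^n|z^n)=-a_i/\sigma_A^2+c^{\mathsf T}\Sigma^{-1}\E[\wT_i|a^n,z^n].
\]
The conditional Fisher information per coordinate is therefore $\mathsf j=\sigma_A^{-2}+c^{\mathsf T}\Sigma^{-1}(\Sigma-K_1)\Sigma^{-1}c$. The same computation for $V_1$ shows that $\mathsf j=1/\Var(A|V_1)$. Stam's inequality \cite{stam} and Jensen's inequality give $h(A^n|Z^n)\ge\frac n2\log(2\pi e/\mathsf j)$, that is, $a\le I(A;V_1)$.

Add independent Gaussian noise to $\E[A|V_1]$ to obtain a scalar $V_0$ with $I(A;V_0)=a$, taking pure noise if $a=0$. For any $U=(A,LT)$, the maximum-entropy bound gives
\begin{align}\label{eq:weak}
\tfrac1nI(U^n;Z^n)\ge a+I(LT;V_1|A)\ge I(U;V_0).
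\end{align}
The case $L=I$ shows that $I(T;V_0)$ is at most the capacity of the weak channel. Hence there is an input $\bar X=u^{\mathsf T}T+X_d$ of power $P$, with outputs $\bar Y$ and $\bar Z$, such that $(T,\bar Z)$ has the law of $(T,V_0)$ up to a scaling of $V_0$. In particular $I(A;\bar Z)=a$.

\emph{Step 2: the strong receiver.} Let $\xi_i=(\wT_i,N_i)$. Apply Lemma \ref{lem:compare} to $\xi_J$ and $F=(J,A^n,Y^n,\xi^{J-1})$, with $J$ uniform on $[1:n]$. Let $K_2$ and $K_N$ be the diagonal blocks of the resulting $K$. One-dimensional maps give $K_2\preceq\Sigma$ and $K_N\preceq I$. Moreover,
\[
\tfrac12\log|2\pi eK|=h(\wT_J|F)+h(N)\ge\tfrac12\log|2\pi eK_2|+\tfrac12\log|2\pi eK_N|.
\]
Fischer's inequality forces equality, so $K=\operatorname{diag}(K_2,I)$. By the chain rule, for all $L$ of full row rank,
\begin{align}\label{eq:strong}
h(\wT^n|A^n,Y^n)=\tfrac n2\log|2\pi eK_2|,\qquad h((L\xi)^n|A^n,Y^n)\ge\tfrac n2\log|2\pi eLKL^{\mathsf T}| .
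\end{align}

\emph{Step 3: feasibility.} Change the coordinates of $T$ so that $\Cov(T|A,\bar Y)=I$ and $K_2=\operatorname{diag}(\lambda_j)$. Choose a Gaussian observation $V$ with $\Cov(T|A,\bar Y,V)=\operatorname{diag}(\min\{1,\lambda_j\})$. Let $U$ consist of $A$ and the coordinates of $T$ with $\lambda_j>1$.

By \eqref{eq:strong}, the other coordinates of $T^n$ have entropy at most $\frac n2\sum_{\lambda_j\le1}\log(2\pi e\lambda_j)$ given $(U^n,Y^n)$. Given $(U,\bar Y)$, the same coordinates of $T$ have covariance $I$. Therefore
\begin{align}\label{eq:low}
\tfrac1nI(T^n;Y^n|U^n)\ge I(T;\bar Y|U)-\tfrac12\textstyle\sum_{\lambda_j\le1}\log\lambda_j=I(T;\bar Y|U)+I(T;V|A,\bar Y).
\end{align}
On the other hand, \eqref{eq:weak} and the power constraint give $h(Z^n|U^n)\le nh(\bar Z|U)$. The conditional entropy power inequality then gives $h(Y^n|U^n)\le nh(\bar Y|U)$. Thus
\[
\tfrac1nI(T^n;Y^n|U^n)\le I(\bar X;\bar Y|U)=I(T;\bar Y|U)+I(\bar X;\bar Y|T).
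\]
Comparison with \eqref{eq:low} shows that $(\bar X,V)$ satisfies \eqref{eq:feas}.

\emph{Step 4: the rate.} Let $K_B=CK_2C^{\mathsf T}+C'C'^{\mathsf T}$, so that $K_B\succeq\Cov(B|A,\bar Y,V)$. Choose $L$ such that $LD_2L^{\mathsf T}=I$ and $LK_BL^{\mathsf T}$ is the diagonal matrix of those eigenvalues of $D_2^{-1}K_B$ that exceed one. By \eqref{eq:strong} and the distortion constraints,
\begin{align*}
I(S^n;M|A^n,Y^n)&\ge h((LB)^n|A^n,Y^n)-h((LB)^n|M,Y^n)\ge nR_G(K_B,D_2),\\
I(A^n;M|Z^n)&\ge\tfrac n2\log(\sigma_A^2/D_1)-nI(A;\bar Z).
\end{align*}
Since $R_G$ is monotone in its first argument, \eqref{eq:basic} completes the converse.

\emph{Achievability:} Take a feasible pair $(X,V)$. If $V$ is independent of $T$, discard it. Otherwise weaken it slightly, so that \eqref{eq:feas} is strict. Then scale $X$ slightly, so that its power is below $P$. These changes alter the objective by an arbitrarily small amount.

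If $V$ is kept, add Costa's variable \cite{costa} $V_c=X_d+\alpha u^{\mathsf T}T$, where $\alpha=\E[X_d^2]/(\E[X_d^2]+\sigma_2^2)$. The difference $V_c-\alpha Y$ is independent of $(S,T,V,Y)$. So $V'=(V,V_c)$ satisfies
\[
I(V';A,Y)-I(V';T)=I(X;Y|T)-I(T;V|A,Y)>0 .
\]
If $V$ was discarded, let $V'$ be constant.

Let $U_1$ be a Gaussian observation of $A$ with $\Var(A|U_1,Z)$ just below $D_1$. Then $I(S;U_1|Z)$ is arbitrarily close to $\frac12\log(\sigma_A^2/D_1)-I(A;Z)$. By reverse water-filling, a Gaussian observation $U_2$ of $B$ brings the error matrix strictly below $D_2$, with $I(S;U_2|U_1,V',Y)$ arbitrarily close to $R_G(\Cov(B|U_1,V,Y),D_2)$.

As $D_1\to0$, this covariance tends to $\Cov(B|A,V,Y)$, and $I(V';U_1,Y)\to I(V';A,Y)$. Proposition \ref{prop}, with $V'$ in place of $V$, therefore applies for small $D_1$ and gives the claimed limit. \hfill$\square$

\appendices

\section{Proof of Proposition \ref{prop}}\label{app:inner}

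We use the Poisson matching lemma \cite[Lemma~2]{la}. A shared Poisson process assigns to each law $P$, absolutely continuous with respect to its base measure, a sample $\widetilde U_P\sim P$. Let an encoder choose $P$ from data independent of the process. Let a decoder choose $P'$ from data that are independent of the process given the encoder's data and sample. Then
\[
\Pr\{\widetilde U_{P'}\ne\widetilde U_P\}\le\E\min\Big\{1,\frac{dP}{dP'}(\widetilde U_P)\Big\}.
\]

Use three independent processes. The sender samples $(U_1^n,M_1)$ from $P^n_{U_1|S}\times\mathrm{Unif}[1:2^{nR_1}]$ and $(U_2^n,M_2)$ from $P^n_{U_2|SU_1}\times\mathrm{Unif}[1:2^{nR_2}]$, and sends $(M_1,M_2)$. The helper samples $V^n$ from $P^n_{V|T}$ and draws $X^n$ from $P^n_{X|VT}$. The resulting sequences are exactly i.i.d.\ with the prescribed law.

The weak receiver decodes with $P^n_{U_1|Z}$ times the point mass at $M_1$. The strong receiver does the same with a simulated $Z^n$. It then decodes with $P^n_{V|U_1Y}$, and finally with $P^n_{U_2|U_1VY}$ times the point mass at $M_2$. Evaluated at the true earlier sequences, the three normalized log-likelihood ratios converge in probability to
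\[
I(S;U_1|Z)-R_1,\qquad I(V;T)-I(V;U_1,Y),\qquad I(S;U_2|U_1,V,Y)-R_2 .
\]
These are negative for a suitable split $R=R_1+R_2$, so the error probability vanishes. The middle step is omitted when $V$ is constant.

In the Gaussian case, replace an input block by zero if it exceeds the power limit. Replace a reconstruction by zero if its energy exceeds a large constant times $n$. With probability tending to one, there is no error or replacement and the empirical distortions are close to their means. Fix the processes and the local randomness so that this remains true. By the Cauchy--Schwarz inequality, the remaining event contributes $o(1)$ to the expected distortions. \hfill$\square$

\section{Proof of Lemma \ref{lem:junta}}\label{app:junta}

Constants $C$ depend only on $d$ and $\gamma$. We may assume that $\eta=W_d(f)$ is small. Let $D_iq=q|_{x_i=1}-q|_{x_i=0}$. For $q$ of degree at most $2d$, hypercontractivity \cite[Ch.~10]{odonnell} and Parseval's identity give
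\[
\|q\|_4\le C\|q\|_2,\qquad\|q\|_2\le C\|q\|_1,\qquad\textstyle\sum_i\|D_iq\|_2^2\le C\|q\|_2^2 .
\]
Let $g$ be the part of $f$ of degree below $d$. Then $\|g^2-1\|_1\le\|g-f\|_2\|g+f\|_2\le2\sqrt\eta$, so $\|g^2-1\|_2\le C\sqrt\eta$.

For $\tau>0$, the set $\mathcal L=\{i:\|D_ig\|_2^2>\tau\}$ has at most $C/\tau$ elements. Let $G=\sum_{i\notin\mathcal L}(D_ig)^2$. The identity $2gD_ig=D_i(g^2)\pm(D_ig)^2$ gives $2g^2(D_ig)^2\le(D_i(g^2-1))^2+(D_ig)^4$. Summing over $i\notin\mathcal L$ yields
\[
\E[g^2G]\le C\eta+C\tau\,\E G .
\]
Also $\|G\|_2\le\sum_{i\notin\mathcal L}\|D_ig\|_4^2\le C\,\E G$, so $\E[g^2G]\ge(1-C\sqrt\eta)\E G$. For a small constant $\tau$ we conclude that $\E G\le C\eta$.

By the Efron--Stein inequality, $\|g-\E[g|x_{\mathcal L}]\|_2^2\le\E G$. Hence $f$ differs from the sign of $\E[g|x_{\mathcal L}]$ with probability at most $\|f-\E[g|x_{\mathcal L}]\|_2^2\le C\eta$. \hfill$\square$

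\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

We use the entropic form of Lieb's theorem \cite{lieb,cc}. For $c_j\ge0$ and $L_j$ of full row rank, the supremum of $h(\xi)-\sum_jc_jh(L_j\xi)$ over laws with finite entropy and second moment equals its supremum over nondegenerate Gaussian laws. By averaging, the same upper bound holds with conditioning on $F$.

Let $\xi\in\mathbb R^m$, and put
\[
f_L(K)=\tfrac12\log|2\pi eLKL^{\mathsf T}|-h(L\xi|F),\qquad\mathcal K=\{K\succ0:f_I(K)=0\}.
\]
Any two points of $\mathcal K$ are joined by a path $K_t=Ge^{t\Lambda}G^{\mathsf T}$ with $\Lambda$ diagonal, and this path stays in $\mathcal K$. By the Cauchy--Binet formula, $|LK_tL^{\mathsf T}|$ is a nonnegative combination of exponentials in $t$, so $f_L(K_t)$ is convex in $t$. For a finite family $(L_j)$, the set
\[
\mathcal Y=\{y:\text{some }K\in\mathcal K\text{ has }f_{L_j}(K)\le y_j\text{ for all }j\}
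\]
is therefore convex and closed upward.

Suppose that $(\eta,\dots,\eta)\notin\mathcal Y$ for some $\eta>0$. Separation by a hyperplane gives weights $c_j\ge0$, not all zero, with $\sum_jc_jf_{L_j}\ge\eta\sum_jc_j$ on $\mathcal K$. Normalize them so that $\sum_jc_j\operatorname{rank}L_j=m$. Then $\sum_jc_jf_{L_j}-f_I$ is invariant under scaling of $K$, so it is at least $\eta\sum_jc_j$ for every $K\succ0$. This contradicts Lieb's theorem.

Thus the closed sets $\{K\in\mathcal K:f_L(K)\le\eta\}$ have the finite intersection property. The $m$ sets belonging to the coordinate maps have compact intersection, since they bound the diagonal of $K$ while $|K|$ is fixed. So one $K$ lies in all of these sets, for all $L$ and all $\eta>0$. \hfill$\square$

\end{document}
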